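# FEASIBLE ARCS IN MULTIOBJECTIVE OPTIMIZATION UNDER RANK ASSUMPTIONS WITHOUT CONTINUOUS DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a feasible set in $\mathbb R^n$ given by $r<n$ continuous equality constraints and by Hadamard differentiable or quasiconvex inequality constraints with convex directional derivatives. We ask whether, at a point satisfying the Mangasarian-Fromovitz qualification, every nonzero linearized direction is tangent to a feasible arc. This is so if the equality constraints are differentiable, with Jacobian of maximal rank, at almost every nearby feasible point for $(n-r)$-dimensional Hausdorff measure. An exceptional set of arbitrarily small positive measure can block all feasible paths. If there are no exceptional points, the arc can be taken differentiable, although its initial velocity may have to vanish. Under the same rank assumptions, multiplier rules hold at points that are Pareto optimal only along arcs.

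**Key words:** attainable directions, constraint qualifications, transversality.

**MSC:** 90C29, 90C46, 26B10

## 1. INTRODUCTION

The constraint qualification of Kuhn and Tucker (1951) asks that each linearized direction be the initial velocity of a feasible arc. For $C^1$ data it follows from the Mangasarian-Fromovitz condition through the implicit function theorem. Halkin (1974), Hestenes (1981) and Di (1996) showed that multiplier rules need much less: the equality constraints may be continuous near the point and differentiable only at the point.

Novo and Jiménez (2004) add directionally differentiable and quasiconvex inequalities to this setting. Their Theorem 3.6 states that every linearized direction $v$ is attainable, that is, $v=\gamma'(0)$ for a map $\gamma$ from an interval into the feasible set. Their definition does not require $\gamma$ to be continuous away from $0$. We study when one can really move in the direction $v$, continuously or differentiably, while remaining feasible.

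The answer is known in some cases. If a differentiable map $h:\mathbb R^n\to\mathbb R^r$ has one fixed minor of order $r$ that vanishes nowhere on a neighborhood, its level sets are locally differentiable graphs, by the inversion theorem of Radulescu and Radulescu (1989); see also Hurwicz and Richter (2003). Maximal rank at every point does not have this consequence, since Buczolich (1994) found branching level sets.

The closest earlier work is that of Elekes (2002). He proves that the level sets of a differentiable function on $\mathbb R^2$ with nowhere vanishing gradient consist of arcs with tangents, and that such an arc may admit no nonzero velocity at a point. His proof uses plane topology and the gradient outside the level set. Alberti, Bianchini and Crippa (2013) describe almost every level set of a Lipschitz map with $r=n-1$. Those sets have locally finite length, which can fail for differentiable maps.

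Section 2 collects the definitions and the known results that we use, and Section 3 contains the new results. Put $d=n-r\ge1$. Under the hypotheses of Novo and Jiménez at a point $x_0$, we prove the following in every dimension and codimension (Theorem 3.4).

1. If $\nabla h$ exists and has maximal rank at $\mathcal H^d$-almost every feasible point near $x_0$, each nonzero linearized direction is tangent to a feasible arc. Measure zero cannot be replaced by any positive bound (Example 3.3).

2. If this holds at every feasible point near $x_0$, the arc can be chosen everywhere differentiable, with a tangent line at each point.

3. In both cases the direction is the initial velocity of the arc, unless $x_0$ lies in an $\mathcal H^d$-null set that depends only on $h$. The set where this fails can have Hausdorff dimension $d$ (Example 3.9).

For an everywhere differentiable $h$, the rank hypothesis in 1 holds for almost every right-hand side (Corollary 3.8). Under the rank hypothesis in 2, with Hadamard differentiable inequalities, differentiable feasible paths also exist in separable Banach spaces (Theorem 3.10). We finish with Fritz John and Kuhn-Tucker conditions (Theorem 3.11). The main tool is a transversality result for maps to which Sard's theorem does not apply (Lemma 3.5).

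## 2. NOTATIONS AND PRELIMINARIES

Let $n=d+r$ with $d,r\ge1$. Let $h:\mathbb R^n\to\mathbb R^r$ be continuous, and let $g_j:\mathbb R^n\to\mathbb R$, $j\in J$, be finitely many functions. We write
$$H=\{x:h(x)=0\},\qquad G=\{x:g_j(x)\le0\ \ \forall j\in J\},\qquad S=G\cap H.$$
For $x_0\in S$, $J_0$ is the set of active indices. The contingent cone $T(A,x)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in A$ and $t_k\to0^+$. Hausdorff measure is denoted by $\mathcal H^s$. A continuum is a nonempty compact connected set, and smooth means $C^\infty$.

The Dini derivative is $Dg(x_0,v)=\lim_{t\to0^+}(g(x_0+tv)-g(x_0))/t$. We say that $g$ is Dini differentiable at $x_0$ if this limit is finite for all $v$. It is Hadamard differentiable if, moreover, $(g(x_0+tu)-g(x_0))/t\to Dg(x_0,v)$ as $(t,u)\to(0^+,v)$. The linearized cones are
$$C(S)=\{v:Dg_j(x_0,v)\le0\ \ \forall j\in J_0,\ \nabla h(x_0)v=0\}$$
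and $C_0(S)$, defined in the same way with strict inequalities.

**Definition 2.1.**

(a) A point is *regular* for a map if the map is Fréchet differentiable there with surjective derivative. We denote by $\Sigma$ the set of points of $H$ that are not regular for $h$.

(b) A *path* is a continuous map $\gamma$ on an interval $[0,\delta]$, and an *arc* is an injective path. A path *leaves $x_0$ in the direction* $v\ne0$ if $\gamma(0)=x_0$, $\gamma(s)\ne x_0$ for $s>0$, and
$$\lim_{s\to0^+}\frac{\gamma(s)-x_0}{|\gamma(s)-x_0|}=\frac v{|v|}.$$

(c) A set $A$ *has a tangent line* at $x$ if $T(A,x)$ is contained in a line.

The following hypotheses at $x_0\in S$ cover those of both Theorems 3.6 and 3.7 of Novo and Jiménez (2004).

**(A1)** $x_0$ is regular for $h$.

**(A2)** For $j\notin J_0$, $g_j$ is continuous at $x_0$. For $j\in J_0$, $g_j$ is Dini differentiable at $x_0$ with convex derivative, and it is either Hadamard differentiable at $x_0$ or quasiconvex on a ball centered at $x_0$.

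**(A3)** $C_0(S)\neq\emptyset$.

**Definition 2.2.** A *patch* is a pair $(F,\pi)$, where $F\subset H$ is compact and $\pi:\mathbb R^n\to\mathbb R^d$ is a coordinate projection, such that for some constant $k$ and some open set $U_F\supset F$,
$$|x'-x|\le k\,|\pi(x'-x)|\qquad\forall x\in F,\ \forall x'\in H\cap U_F.\tag{1}$$
A point $x\in H$ is *thick* if there is a patch with $x\in F$ and $\operatorname{dist}(\zeta,\pi(F))=o(|\zeta-\pi x|)$ as $\zeta\to\pi x$.

By (1), $\pi|_F$ is injective and has a Lipschitz inverse.

Besides the theorems of Rademacher and Stepanov and the Lebesgue density theorem, we use the following known facts.

**Proposition 2.3.**

(a) (Halkin 1974; Novo, Jiménez 2004, Theorem 3.6). If $x\in H\setminus\Sigma$, then $T(H,x)=\operatorname{Ker}\nabla h(x)$.

(b) (Browder 1960). Let $D\subset\mathbb R^k$ be nonempty, compact and convex, and let $\varphi:[a,b]\times D\to D$ be continuous. Then $\{(t,u):\varphi(t,u)=u\}$ contains a continuum that meets $\{a\}\times D$ and $\{b\}\times D$.

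(c) (Nadler 1992, Theorems 5.12 and 8.23). A continuum that is not arcwise connected contains a nondegenerate continuum $K_0$ and continua $K_i$, disjoint from $K_0$, that converge to $K_0$ in the Hausdorff metric.

(d) (Federer 1969, 2.10.25 and 3.2.11). Let $O\subset\mathbb R^k$ be open and $\varphi:O\to\mathbb R^l$ locally Lipschitz, with $l<k$. For almost every $c$, $\mathcal H^{k-l}$-almost every point of $\varphi^{-1}(c)$ is regular for $\varphi$. If $\mathcal H^s(N)=0$ with $s>l$, then $\mathcal H^{s-l}(N\cap\varphi^{-1}(c))=0$ for almost every $c$.

(e) (Hirsch 1976, Chaps. 2 and 3). Let $O\subset\mathbb R^k$ be open, and let $\varphi_0:O\to\mathbb R^l$ and $\varepsilon:O\to(0,\infty)$ be continuous. There is a smooth $\varphi$ with $|\varphi-\varphi_0|<\varepsilon$ whose zeros are all regular.

(f) (Zahorski's lemma; see Goffman, Nishiura, Waterman 1997). If $N\subset[0,1]$ is Lebesgue null, there is a differentiable increasing homeomorphism $\varphi$ of $[0,1]$ with $\varphi'=0$ on $\varphi^{-1}(N)$.

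## 3. EXISTENCE OF FEASIBLE ARCS AND APPLICATIONS TO OPTIMALITY CONDITIONS

The two kinds of inequality constraints enter only through the next estimate. The quasiconvex case is in the spirit of Crouzeix (1981).

**Lemma 3.1.** Under (A2), $g_j(x_0+w)\le g_j(x_0)+Dg_j(x_0,w)+o(|w|)$ for $j\in J_0$.

**Proof.** The finite convex function $Dg_j(x_0,\cdot)$ is continuous. By compactness of the unit sphere, it suffices to show that
$$\limsup_{(t,u)\to(0^+,w)}\frac{g_j(x_0+tu)-g_j(x_0)}t\le Dg_j(x_0,w).$$
This is clear in the Hadamard case. In the quasiconvex case, take a simplex with vertices $w_i$ that contains $w$ in its interior. For $u$ in the simplex and small $t$, the quotient at $u$ is at most the largest of the quotients at the $w_i$. Hence the upper limit is at most $\max_iDg_j(x_0,w_i)$. Now shrink the simplex to $w$. ∎

For the equality constraints we use a classical decomposition by cone conditions.

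**Lemma 3.2.**

(i) There is a sequence of patches $(F_m,\pi_m)$ with $H\setminus\Sigma\subset\bigcup_mF_m$.

(ii) If $(F,\pi)$ is a patch and $x\in F\setminus\Sigma$, then $\pi$ maps $\operatorname{Ker}\nabla h(x)$ isomorphically onto $\mathbb R^d$.

(iii) $\mathcal H^d$-almost every point of $H\setminus\Sigma$ is thick.

**Proof.** (i) For $k\in\mathbb N$, let $E_{\pi,k}$ be the set of $x\in H$ such that $|x'-x|\le k|\pi(x'-x)|$ for all $x'\in H$ with $|x'-x|<1/k$. This set is closed. If $x\in H\setminus\Sigma$, some $\pi$ is injective on $\operatorname{Ker}\nabla h(x)=T(H,x)$, and then $x\in E_{\pi,k}$ for large $k$. Cut each $E_{\pi,k}$ into countably many compact sets $F$ of diameter less than $1/(2k)$, and let $U_F$ be the open $1/(2k)$-neighborhood of $F$.

(ii) By (1) and Proposition 2.3(a), $|\xi|\le k|\pi\xi|$ on the kernel, which has dimension $d$.

(iii) A point $x\in F_m$ is thick if $\pi_mx$ is a density point of $\pi_m(F_m)$. The remaining points of $F_m$ form a Lipschitz image of a null subset of $\mathbb R^d$. ∎

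Hypotheses (A1)–(A3) alone give no feasible path, however small the positive measure of $\Sigma$ may be.

**Example 3.3.** Let $w(s)=\frac14\chi(s)\sin(1/s)$ for $s\neq0$, where $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ near $0$ and has support in $(-\frac12,\frac12)$. Let $\kappa:\mathbb R^2\to[0,1]$ be smooth, with support in $(-1,1)^2$, and equal to $1$ exactly on $P=[-\frac12,\frac12]^2$. Define
$$q(s,y)=\kappa(s,y)\,e^{-1/s^2}(y-w(s))+(1-\kappa(s,y))\,y,$$
the first term being $0$ for $s=0$. This function is smooth, and outside $P$ it has the sign of $y$. Its zero set is therefore the graph of $w$ together with $\{0\}\times[-\frac12,\frac12]$. On the graph, $\partial q/\partial y>0$.

Take $0<\rho_k\le8^{-k}$ for $k\ge1$. For $(z,y)\in\mathbb R^d\times\mathbb R$ put
$$h(z,y)=\rho_k\,q\Big(\frac{|z|-2^{-k}}{\rho_k},\frac y{\rho_k}\Big)\quad\text{if }\big||z|-2^{-k}\big|\le\rho_k,$$
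and $h(z,y)=y$ elsewhere. Then $h$ is Lipschitz, it is smooth outside the origin, and $h=y+O(|z|^3)$. So (A1)–(A3) hold at $x_0=0$ for $S=H$.

The set $\Sigma$ lies in the cylinders $\{|z|=2^{-k},\ |y|\le\rho_k/2\}$. Given any nondecreasing $\mu:(0,\infty)\to(0,\infty)$, choose $\rho_k$ so that the $k$-th cylinder has measure at most $2^{-k}\mu(2^{-k})$. Then
$$\mathcal H^d(\Sigma\cap B(0,\tau))\le\mu(\tau)\qquad\forall\tau>0.$$

However, every path in $H$ that starts at $0$ is constant. Indeed, $H\cap\{z=0\}=\{0\}$, so a nonconstant path reaches $|z|=2^{-k}+\rho_k$ for some $k$. After the last previous time at which $|z|=2^{-k}$, the pair $(|z|,y)$ follows a rescaled graph of $w$. Hence $y$ has no right limit at that time, which is impossible. Adding variables $y_i$ and equations $y_i=0$ gives the same conclusion for every $r$.

Our main result shows that the situation changes when the measure is zero.

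**Theorem 3.4.** Assume (A1)–(A3), and let $\mathcal H^d(\Sigma\cap S\cap U)=0$ for some open neighborhood $U$ of $x_0$. Let $v\in C(S)$, $v\ne0$. Then:

(i) There is an arc $\gamma$ in $S$ that leaves $x_0$ in the direction $v$.

(ii) If $\Sigma\cap S\cap U=\emptyset$, then $\gamma$ can be chosen differentiable on its whole interval, and such that its image has a tangent line at each point.

(iii) If $x_0$ is thick, then in both (i) and (ii) one can also require $\gamma'(0)=v$.

The proof needs three lemmas. The first one adds $d-1$ equations while keeping maximal rank. The idea in its part (ii) is to make the new equations, on each patch and up to second order, smooth functions of $\pi x$ alone. Their transversality then does not depend on how $\nabla h$ varies.

**Lemma 3.5.** Let $d\ge2$ and let $\Omega\subset\mathbb R^n$ be open.

(i) If $\Theta:\Omega\to\mathbb R^{d-1}$ is smooth, then for almost every $c$, $\mathcal H^1$-almost every point of $(H\setminus\Sigma)\cap\Theta^{-1}(c)$ is regular for $(h,\Theta)$.

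(ii) Let $\psi_0:\Omega\to\mathbb R^{d-1}$ and $\varepsilon:\Omega\to(0,\infty)$ be continuous. There is a continuous $\psi$ with $|\psi-\psi_0|\le\varepsilon$ such that every point of $(H\setminus\Sigma)\cap\psi^{-1}(0)$ is regular for $(h,\psi)$.

**Proof.** (i) It suffices to treat one patch $(F,\pi)$. Extend $(\pi|_F)^{-1}$ to a Lipschitz map $u:\mathbb R^d\to\mathbb R^n$. Outside a null set $N$, each $\zeta\in\pi(F)$ is a density point of $\pi(F)$ at which $u$ is differentiable. If also $x=u(\zeta)\notin\Sigma$, then $\nabla h(x)\nabla u(\zeta)=0$, because $h\circ u=0$ on $\pi(F)$.

If, in addition, $\zeta$ is regular for $\Theta\circ u$, then $\nabla\Theta(x)$ maps $\operatorname{Ker}\nabla h(x)$ onto $\mathbb R^{d-1}$, so $x$ is regular for $(h,\Theta)$. By Proposition 2.3(d), for almost every $c$ the points of $(\Theta\circ u)^{-1}(c)$ that lie in $N$ or are not regular for $\Theta\circ u$ form an $\mathcal H^1$-null set. Its image under $u$ is also $\mathcal H^1$-null.

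(ii) Take the patches of Lemma 3.2. Put $F_{<m}=F_1\cup\dots\cup F_{m-1}$, $\Omega_m=\Omega\setminus F_{<m}$ and
$$\varepsilon_m(x)=2^{-m}\min\{\varepsilon(x),\operatorname{dist}(x,F_{<m})^2\},$$
where the distance to the empty set is $+\infty$. We construct continuous maps $\psi_m$ on $\Omega$ with $|\psi_m-\psi_{m-1}|\le\varepsilon_m$.

Suppose that $\psi_{m-1}$ is given. The set $O=\mathbb R^d\setminus\pi_m(F_m\setminus\Omega_m)$ is open, and $\pi_m$ maps $F_m\cap\Omega_m$ homeomorphically onto $\pi_m(F_m)\cap O$, which is closed in $O$. Transfer $\psi_{m-1}$ and $\log\varepsilon_m$ to this set and extend them continuously to $O$. Proposition 2.3(e) gives a smooth $\varphi_m:O\to\mathbb R^{d-1}$, with only regular zeros, such that
$$|\varphi_m(\pi_mx)-\psi_{m-1}(x)|<\varepsilon_m(x)\tag{2}$$
for $x\in F_m\cap\Omega_m$.

Let $V$ be the open set of points of $\Omega_m\cap\pi_m^{-1}(O)$ where (2) holds. Choose a continuous $\chi:\Omega_m\to[0,1]$ that equals $1$ on a neighborhood of $F_m\cap\Omega_m$ and whose support, relative to $\Omega_m$, lies in $V$. Set
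$$\psi_m=\psi_{m-1}+\chi\,(\varphi_m\circ\pi_m-\psi_{m-1})\ \text{ on }V,\qquad\psi_m=\psi_{m-1}\ \text{ elsewhere}.$$
The required bound holds, and it also gives continuity at the points of $F_{<m}$.

The $\psi_m$ converge locally uniformly to a map $\psi$ with $|\psi-\psi_0|\le\varepsilon$. Let $x\in H\setminus\Sigma$ be a zero of $\psi$, and let $m$ be the first index with $x\in F_m$. For $i>m$ we have $\varepsilon_i(x')\le2^{-i}|x'-x|^2$. Therefore
$$\psi(x')=\varphi_m(\pi_mx')+O(|x'-x|^2)\qquad(x'\to x).$$
Thus $\varphi_m(\pi_mx)=0$ and $\nabla\psi(x)=\nabla\varphi_m(\pi_mx)\pi_m$. By Lemma 3.2(ii), this derivative maps $\operatorname{Ker}\nabla h(x)$ onto $\mathbb R^{d-1}$. ∎

The use of converging continua in the second lemma follows the planar argument of Elekes (2002, Lemma 2.4).

**Lemma 3.6.** If a continuum $K\subset\mathbb R^n$ has a tangent line at $\mathcal H^1$-almost every point, then $K$ is arcwise connected.

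**Proof.** Otherwise, take $K_0$ and $K_i$ as in Proposition 2.3(c). Since $\mathcal H^1(K_0)>0$, $K$ has a tangent line at uncountably many points $x\in K_0$. For each of them there are a coordinate function $\ell$ and $k\in\mathbb N$ with
$$|x'-x|\le k|\ell(x'-x)|\qquad\forall x'\in K,\ |x'-x|<1/k.\tag{3}$$
Infinitely many of these points share the same $\ell$ and $k$. Fix $0<\eta<1/(2k^2)$ with $2k\eta<\operatorname{diam}K_0$, and choose three of the points, $a,b,c$, at mutual distances less than $\eta$. By (3) we may assume $\ell(a)<\ell(b)<\ell(c)$. Let
$$V=\{x\in K:\ \ell(a)<\ell(x)<\ell(c),\ |x-b|<1/(2k)\}.$$

For $x\in\operatorname{cl}V$, (3) at $b$ gives $|x-b|\le k\eta<1/(2k)$. So a boundary point $x$ of $V$ in $K$ satisfies $\ell(x)=\ell(a)$ or $\ell(x)=\ell(c)$, and (3) at $a$ or $c$ gives $x\in\{a,c\}$.

For large $i$, the continuum $K_i$ meets $V$ and has a larger diameter than $V$. It therefore contains $a$ or $c$, contradicting $K_i\cap K_0=\emptyset$. ∎

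Results like the third lemma go back to Ward (1937). We prove the form that we need.

**Lemma 3.7.** If the image of an arc $\alpha:[0,1]\to\mathbb R^n$ has a tangent line at each point, then $\alpha$ becomes differentiable after an increasing homeomorphic change of parameter.

**Proof.** For each $s$ there are a coordinate $\ell$ and a constant $k$ with $|\alpha(u)-\alpha(s)|\le k|\ell\alpha(u)-\ell\alpha(s)|$ for $u$ near $s$. By injectivity, $\ell\alpha-\ell\alpha(s)$ has a constant nonzero sign on each side of $s$, close to $s$. We associate with $s$ a continuous nondecreasing function $m$ such that
$$|\alpha(u)-\alpha(s)|=O(|m(u)-m(s)|)\qquad(u\to s).$$

If $s$ is an endpoint or a strict local extremum of a coordinate of $\alpha$, let $m(u)$ be $\operatorname{sign}(u-s)$ times the maximum of $|\alpha-\alpha(s)|$ between $s$ and $u$. There are countably many such $s$.

Otherwise, after changing the sign of $\ell$ if necessary, there are rationals $a<s<b$ with $\ell\alpha<\ell\alpha(s)$ on $[a,s)$ and $\ell\alpha>\ell\alpha(s)$ on $(s,b]$. Take
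$$m(u)=\max_{[a,u]}\ell\alpha+\min_{[u,b]}\ell\alpha\qquad(a\le u\le b),$$
extended by constants. Then $|\ell\alpha(u)-\ell\alpha(s)|\le|m(u)-m(s)|$ on $[a,b]$.

Only countably many functions $m_i$ arise. For sufficiently small $c_i>0$, the function $u+\sum_ic_im_i(u)$ is continuous and strictly increasing. Normalize it affinely to a homeomorphism $\sigma$ of $[0,1]$. Then $\beta=\alpha\circ\sigma^{-1}$ satisfies $|\beta(u)-\beta(s)|=O(|u-s|)$ at every $s$. By Stepanov's theorem, $\beta$ is differentiable outside a null set $N$.

Take $\varphi$ as in Proposition 2.3(f). The map $\beta\circ\varphi$ has derivative zero on $\varphi^{-1}(N)$, and it is differentiable elsewhere by the chain rule. ∎

**Proof of Theorem 3.4.**

*Step 1. A horn contained in $G$.* Assume $x_0=0$. Fix a patch $(F,\pi)$ with $0\in F$. For (iii), take one that shows that $0$ is thick. By Lemma 3.2(ii) there are linear coordinates $x=(t,z,y)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^r$ such that
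$$v=(1,0,0),\qquad\nabla h(0)x=y,\qquad\operatorname{Ker}\pi=\{t=0,\ z=0\}.$$
We identify $\pi x$ with $(t,z)$ and use the norm $|t|+|z|+|y|$. If $d=1$, the variable $z$ and the map $\psi$ below are absent.

Adding a large multiple of $v$ to an element of $C_0(S)$ and rescaling, we obtain a vector $v_0=(1,a,0)\in C_0(S)$. Choose $\kappa,L>0$ such that, for $j\in J_0$, $Dg_j(0,v_0)\le-\kappa$ and $Dg_j(0,\cdot)$ is $L$-Lipschitz. Put $M=(3L+1)/\kappa$.

By (A1) and Lemma 3.1, there is a continuous, concave, strictly increasing function $\theta$ on $[0,\infty)$ with $\theta(0)=0$ such that $e(t)=t\theta(t)$ satisfies
$$|h(x)-y|\le e(t),\qquad g_j(x)\le Dg_j(0,x)+e(t)\quad(j\in J_0)\tag{4}$$
whenever $t>0$ is small and $|x|\le2t$. For (iii) we enlarge $\theta$ so that also
$$\operatorname{dist}((t,z),\pi(F))\le e(t)/2\qquad\text{for small }t>0\text{ and }|z|\le t.\tag{5}$$
Define
$$Q=\{(t,z,y):\ 0\le t\le\delta,\ |z-Me(t)a|\le2e(t),\ |y|\le e(t)\}.$$
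On $Q$ we have $x=tv+o(t)$. Take $\delta$ so small that $M\theta(\delta)\le1$, $Q\subset U\cap U_F$, and both (4) and the inactive constraints hold on $Q$. Since
$$(t,Me(t)a,0)=t\big[(1-M\theta(t))v+M\theta(t)v_0\big],$$
sublinearity gives $g_j(x)\le(-\kappa M+3L+1)e(t)=0$ on $Q$ for $j\in J_0$. Thus $Q\subset G$.

*Step 2. Nodes.* This step is needed only for (iii); otherwise there are no nodes. By (5), for small $t$ there is $(t',z')\in\pi(F)$ within distance $e(t)/2$ of $(t,Me(t)a)$. By concavity of $\theta$, the function $e$ is $2\theta(2t)$-Lipschitz on $[0,2t]$. Hence $e(t')=e(t)(1+o(1))$, and so $|z'-Me(t')a|<e(t')$ for small $t$.

Apply this with $t=1/i$ for large integers $i$, and list the distinct values of $t'$ in decreasing order. As $t'/t\to1$, we obtain nodes $x_k=(t_k,z_k,y_k)\in F$ with
$$\delta>t_k\downarrow0,\qquad t_{k+1}/t_k\to1,\qquad|z_k-Me(t_k)a|<e(t_k).$$

*Step 3. The additional equations.* By a partition of unity, choose smooth maps $b$ and $\omega$ on $(0,\infty)$ such that
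$$|b(t)-Me(t)a|<e(t),\qquad b(t_k)=z_k,\qquad0\le\omega\le e,$$
and such that the zeros of $\omega$ are exactly the $t_k$. Let $\Omega=\{x\in U:t>0,\ \omega(t)>0\}$. We define a continuous $\psi$ on $U\cap\{t>0\}$ with
$$|\psi(x)-(z-b(t))|\le\omega(t).\tag{6}$$

For (i), let $\Theta(x)=(z-b(t))/\omega(t)$ on $\Omega$. Choose $c$ with $|c|\le1$ for which the conclusion of Lemma 3.5(i) holds and $\mathcal H^1(\Sigma\cap S\cap\Theta^{-1}(c))=0$. This is possible by Proposition 2.3(d). Put $\psi=z-b(t)-\omega(t)c$, which equals $\omega\,(\Theta-c)$ on $\Omega$.

For (ii), apply Lemma 3.5(ii) on $\Omega$ with $\psi_0=z-b(t)$ and $\varepsilon=\omega(t)$. Put $\psi=z-b(t)$ where $t=t_k$.

In both cases set $\psi(0)=0$ and
$$Z=\{x\in Q:\ h(x)=0,\ \psi(x)=0\}.$$
This is a compact subset of $S\cap U$. By (6) and (1),
$$Z\cap\{t=t_k\}\subset\{x_k\}.\tag{7}$$

The map $(h,\psi)$ has $n-1$ components, so $Z$ has a tangent line at each point that is regular for it. It also has one at $0$, because $Z\subset Q$. In case (i), $Z$ therefore has a tangent line $\mathcal H^1$-almost everywhere.

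In case (ii) only the nodes remain to be checked. Since $\omega(t)=O((t-t_k)^2)$, (6) shows that $\psi$ has the same derivative at $x_k$ as $z-b(t)$. By Lemma 3.2(ii), a node that lies in $Z$ is regular for $(h,\psi)$. So $Z$ has a tangent line everywhere.

*Step 4. The arc.* Let $D=\{(\zeta,\eta):|\zeta|\le2,\ |\eta|\le1\}$ and $0<\tau<\delta$. For $t\in[\tau,\delta]$ and $(\zeta,\eta)\in D$, write $x=(t,\,e(t)(Ma+\zeta),\,e(t)\eta)\in Q$. By (4) and (6), the map
$$(t,\zeta,\eta)\mapsto(\zeta,\eta)-\frac{(\psi(x),h(x))}{e(t)}$$
takes values in $D$. Proposition 2.3(b) gives a continuum in $Z$ that meets $\{t=\tau\}$ and $\{t=\delta\}$. A Hausdorff limit along a sequence $\tau\to0$ is a continuum in $Z$ that contains $0$ and meets $\{t=\delta\}$.

By Lemma 3.6, it contains an arc $\gamma$ from $0$ to $\{t=\delta\}$. As $\gamma$ lies in $Q$, it leaves $0$ in the direction $v$. This proves (i), and Lemma 3.7 gives (ii).

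*Step 5. The velocity.* By (7) and injectivity, $\gamma$ meets $\{t=t_k\}$ at exactly one parameter $s_k$. Its first coordinate is less than $t_k$ before $s_k$ and greater afterwards, and $s_k\downarrow0$.

Compose $\gamma$ with a smooth increasing bijection $(0,t_1]\to(0,s_1]$ that sends $t_k$ to $s_k$, extended by $0\mapsto0$. For $\tau\in[t_{k+1},t_k]$, the first coordinate of the new arc $\tilde\gamma(\tau)$ lies in $[t_{k+1},t_k]$. Since $t_{k+1}/t_k\to1$, we get $\tilde\gamma(\tau)=\tau v+o(\tau)$. In case (ii), differentiability for $\tau>0$ is preserved. This proves (iii). ∎

For differentiable constraints, the measure hypothesis holds generically.

**Corollary 3.8.** Let $h$ be differentiable on $\mathbb R^n$ or, more generally, let $|h(x')-h(x)|=O(|x'-x|)$ as $x'\to x$ at every $x$. For almost every $c\in\mathbb R^r$, conclusion (i) of Theorem 3.4 holds for the set $G\cap h^{-1}(c)$ at every point that satisfies (A1)–(A3).

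**Proof.** Cover $\mathbb R^n$ by countably many closed sets $A$ on which $h$ is Lipschitz, and extend $h|_A$ to a Lipschitz map $h_A$. By the Stepanov and density theorems, $h$ and $h_A$ are differentiable with equal derivatives at almost every point of $A$. The two assertions of Proposition 2.3(d), applied to $h_A$, show that for almost every $c$, $\mathcal H^d$-almost every point of $A\cap h^{-1}(c)$ is regular for $h$. Now apply Theorem 3.4 to $h-c$. ∎

In Theorem 3.4(ii) one cannot ask for a $C^1$ arc, or even a rectifiable one, as $h(s,y)=y-s^2\sin(1/s^2)$ shows at the origin. The next example shows that the exceptional set in (iii) can have full dimension. It spreads over a Cantor set the folds that Elekes (2002) places at a single point.

**Example 3.9.** Let $\Psi$ be the diffeomorphism of $\mathbb R^2$ that rotates each circle about the origin through an angle depending smoothly on the radius. Take a half turn for radii at most $\frac12$ and no rotation for radii at least $\frac34$. Let $q$ be the second component of $\Psi^{-1}$. Then $\nabla q\ne0$, $|q(s,y)-y|\le2$, and $q=y$ outside the disc of radius $\frac34$. The zero set of $q$ is a simple curve that passes, in this order, through $(-1,0)$, $(\frac12,0)$, $(-\frac12,0)$ and $(1,0)$.

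Construct a Cantor set $E\subset[0,1]$ by removing, at stage $i$, the open middle part of relative length $\alpha_i$ from each remaining interval. Take $\alpha_i=\frac12$ if $i$ is a square and $\alpha_i=2^{-i}$ otherwise. The $2^i$ intervals of stage $i$ have length $2^{-i+o(i)}$, so $E$ has Hausdorff dimension $1$. For each removed interval, with center $c$ and length $4l$, put
$$h(s,y)=l^2\,q\big((s-c)/l,\ y/l^2\big)\qquad\text{if }|s-c|\le l,$$
and put $h(s,y)=y$ elsewhere. Outside $E\times\mathbb R$, $h$ is smooth with nonzero gradient. Since $|h-y|\le2\operatorname{dist}(s,E)^2$, its gradient on $E\times\mathbb R$ is $(0,1)$. Thus every point of the plane is regular.

Let $s_0\in E$. At each square stage there is a removed interval with $2l\le|c-s_0|\le4l$. Infinitely many of them lie on one side of $s_0$, say the right. Suppose that a path in $H$ starts at $(s_0,0)$ with velocity $(1,0)$. When it first crosses the strip $|s-c|\le l$, it visits $(c+l/2,0)$ at a time $\tau_1$ and $(c-l/2,0)$ at a time $\tau_2>\tau_1$. Both times tend to $0$ with $l$, so
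$$1<\frac{\tau_2}{\tau_1}=(1+o(1))\,\frac{c-s_0-l/2}{c-s_0+l/2}\le\frac79+o(1),$$
which is absurd. Hence, at every point of $E\times\{0\}$, some linearized direction is not the initial velocity of any feasible path. Adding $d-1$ free variables, and $r-1$ variables $y_i$ with equations $y_i=0$, gives a set of such points of dimension $d$.

In infinite dimensions one cannot simply restrict $h$ to a finite-dimensional subspace, because the rank may then drop at points other than $x_0$. We bend the subspace instead. Regular points, directional derivatives, paths and linearized cones are defined as before. Injectivity of the path is not asserted in the next result.

**Theorem 3.10.** Let the $g_j$ and the continuous map $h$, with values in $\mathbb R^r$, be defined on a separable Banach space $X$. Assume (A1)–(A3), with all active $g_j$ Hadamard differentiable at $x_0$. Suppose that every point of $S$ near $x_0$ is regular for $h$. Then, for each nonzero $v\in C(S)$, an everywhere differentiable path in $S$ leaves $x_0$ in the direction $v$.

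**Proof.** Let $x_0=0$. Take a finite-dimensional subspace $Y$ that contains $v$, meets $C_0(S)$ and satisfies $\nabla h(0)Y=\mathbb R^r$. Give $Y$ a Euclidean norm. We construct a continuous $\Phi:Y\to X$ with $\|\Phi(a)-a\|\le|a|^2$ and the following property:

(P) If $\Phi(a)\in H\setminus\Sigma$, then $\Phi$ is differentiable at $a$, and $a$ is regular for $h\circ\Phi$.

Theorem 3.4(ii) then applies to the constraints $g_j\circ\Phi$ and $h\circ\Phi$. The composition of $\Phi$ with an initial part of the resulting arc is the required path.

*Patches.* For each $r$-dimensional subspace $W$ spanned by vectors of a fixed countable dense set, choose a continuous projection $\Pi$ onto $W$, and put $\pi=I-\Pi$. If $x\in H\setminus\Sigma$, then $\nabla h(x)$ is invertible on one such $W$, and so $\|x'-x\|=O(\|\pi(x'-x)\|)$ as $x'\to x$ in $H$. As in Lemma 3.2, $H\setminus\Sigma$ is covered by countably many closed sets $F_m\subset H$, each satisfying (1) for one of these $\pi$.

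Fix $m$ and the corresponding $W,\Pi,\pi$. By Lipschitz extension, $F_m\subset\{x:\Pi x=u(\pi x)\}$ for a continuous $u:X\to W$. For $x\in F_m\setminus\Sigma$, Proposition 2.3(a), applied in finite-dimensional subspaces, gives $\|\xi\|\le k\|\pi\xi\|$ on $\operatorname{Ker}\nabla h(x)$. Hence the projection $P_x$ onto $W$ along this kernel exists, and $\|\xi-P_x\xi\|\le k\|\pi\xi\|$ for all $\xi\in X$. Give $W$ a Euclidean norm $|\cdot|\ge\|\cdot\|$. The operators $P_x:X\to W$ then have norms bounded by a constant $C$ independent of $x$.

*Induction.* Let $\Phi_0$ be the inclusion and $O_1=Y\setminus\{0\}$. Suppose that $\Phi_{m-1}$ is continuous on $Y$, is smooth on an open set $O_m\subset O_1$, and maps $O_m$ outside $F_{<m}$. Put
$$\varepsilon_m(a)=4^{-m}\min\{\operatorname{dist}(a,Y\setminus O_m)^2,\ \operatorname{dist}(\Phi_{m-1}(a),F_{<m})\}.$$
On $O_m$ choose a smooth $\eta$ with $0<2\eta\le\varepsilon_m$. By Proposition 2.3(e), choose a smooth $w:O_m\to W$, with only regular zeros, such that
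$$|w-(\Pi\Phi_{m-1}-u\circ\pi\Phi_{m-1})|<\eta.$$
Let $N(\xi)=\xi/\sqrt{1+|\xi|^2}$. For a smooth $\rho>0$ to be chosen, define
$$\Phi_m=\Phi_{m-1}+2\eta\,N(w/\rho)\ \text{ on }O_m,\qquad\Phi_m=\Phi_{m-1}\ \text{ elsewhere},$$
and $O_{m+1}=\{a\in O_m:\Phi_m(a)\notin F_m\}$. Then $\|\Phi_m-\Phi_{m-1}\|\le\varepsilon_m$, so the induction hypotheses persist.

Let $a\in O_m$ and $x=\Phi_m(a)\in F_m\setminus\Sigma$. Since $\pi\Phi_m=\pi\Phi_{m-1}$, we have $|w+2\eta N(w/\rho)|<\eta$ at $a$. Both summands are positive multiples of $w$, so $|N(w/\rho)|<\frac12$, and hence $|w|<\rho$. Moreover,
$$P_x\nabla\Phi_m=\frac{2\eta}\rho\,\nabla N(w/\rho)\Big[\nabla w-\frac w\rho\nabla\rho\Big]+R,\qquad\|R\|\le C(\|\nabla\Phi_{m-1}\|+2|\nabla\eta|).\tag{8}$$

Let $\sigma$ be the $r$-th singular value of $\nabla w$. The function $\lambda=|w|+\sigma$ is continuous and positive on $O_m$. Choose $\rho$ so that, throughout $O_m$,
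$$\rho+|\nabla\rho|\le\lambda/4,\qquad2^{-3/2}\eta\lambda/\rho>C(\|\nabla\Phi_{m-1}\|+2|\nabla\eta|).$$
A combination, with small positive coefficients, of the functions of a locally finite, compactly supported partition of unity has these properties.

At $a$, the bracket in (8) has $r$-th singular value at least $\lambda-|w|-|\nabla\rho|\ge\lambda/2$. The singular values of $\nabla N$ on the unit ball are at least $2^{-3/2}$. Thus $P_x\nabla\Phi_m(a)$ maps onto $W$, that is, $\nabla h(x)\nabla\Phi_m(a)$ is surjective.

*The limit.* The $\Phi_m$ converge locally uniformly to a map $\Phi$ with $\|\Phi(a)-a\|\le|a|^2$. This gives (P) at $a=0$. If $a$ belongs to every $O_m$, then for each $m$
$$\operatorname{dist}(\Phi(a),F_m)\ge\operatorname{dist}(\Phi_m(a),F_m)\prod_{i>m}(1-4^{-i})>0,$$
so $\Phi(a)\notin H\setminus\Sigma$. Any other $a\ne0$ lies in some $O_m\setminus O_{m+1}$. Then $\Phi(a')=\Phi_m(a')+O(|a'-a|^2)$ and $\Phi(a)=\Phi_m(a)\in F_m$, and (P) follows from the induction step. ∎

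We return to $\mathbb R^n$ and consider the problem $\operatorname{Min}\{f(x):x\in S\}$, with $f=(f_1,\dots,f_p)$. A *descent arc* is an arc $\gamma$ in $S$ with $\gamma(0)=x_0$ and $f_i(\gamma(s))<f_i(x_0)$ for all $i$ and all $s>0$. The Dini subdifferential is $\partial_Dg(x_0)=\{\xi:\langle\xi,v\rangle\le Dg(x_0,v)\ \forall v\}$.

**Theorem 3.11.** Assume (A1), (A2) and $\mathcal H^d(\Sigma\cap S\cap U)=0$ for an open neighborhood $U$ of $x_0$. Let each $f_i$ satisfy the condition that (A2) imposes on the active constraints. If there is no descent arc, then there exist $(\lambda,\mu,\nu)\in\mathbb R^p\times\mathbb R^{J_0}\times\mathbb R^r$, with $(\lambda,\mu)\ge0$ and $(\lambda,\mu)\ne0$, such that
$$0\in\sum_{i=1}^p\lambda_i\partial_Df_i(x_0)+\sum_{j\in J_0}\mu_j\partial_Dg_j(x_0)+\sum_{k=1}^r\nu_k\nabla h_k(x_0).\tag{9}$$
Under (A3), $\lambda\ne0$. If $\Sigma\cap S\cap U=\emptyset$, it suffices that there be no differentiable descent arc.

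**Proof.** Suppose that $v$ solves
$$Df_i(x_0,v)<0\ \ \forall i,\qquad Dg_j(x_0,v)<0\ \ \forall j\in J_0,\qquad\nabla h(x_0)v=0.$$
Then (A3) holds and $v\ne0$. Theorem 3.4 gives a feasible arc that leaves $x_0$ in the direction $v$, differentiable if $\Sigma\cap S\cap U=\emptyset$. By Lemma 3.1, applied to the $f_i$, an initial part of it is a descent arc. So the system has no solution.

By the alternative theorem for sublinear functions (Novo, Jiménez 2004, Proposition 2.6), this implies (9) with $(\lambda,\mu)\ge0$ and $(\lambda,\mu,\nu)\neq0$. By (A1), $(\lambda,\mu)\ne0$. If $\lambda=0$ and $w\in C_0(S)$, pairing (9) with $w$ gives $0\le\sum_j\mu_jDg_j(x_0,w)<0$, a contradiction. ∎

In particular, under these hypotheses (9) holds whenever $x_0$ is a local weak Pareto minimum on its own path component of $S$. The measure hypothesis cannot be dropped: in Example 3.3 with $f(z,y)=z_1$, there is no descent arc at the origin and (9) fails.

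## REFERENCES

ALBERTI, G., S. BIANCHINI and G. CRIPPA (2013): "Structure of level sets and Sard-type properties of Lipschitz maps", **Ann. Sc. Norm. Super. Pisa Cl. Sci.** 12, 863-902.

BROWDER, F.E. (1960): "On continuity of fixed points under deformations of continuous mappings", **Summa Brasil. Math.** 4, 183-191.

BUCZOLICH, Z. (1994): "Level sets of functions f(x,y) with non-vanishing gradient", **J. Math. Anal. Appl.** 185, 27-35.

CROUZEIX, J.P. (1981): "Some differentiability properties of quasiconvex functions on $\mathbb R^n$", in **Optimization and Optimal Control**, Springer. Berlin, 9-20.

DI, S. (1996): "Classical optimality conditions under weaker assumptions", **SIAM J. Optim.** 6, 178-197.

ELEKES, M. (2002): "Level sets of differentiable functions of two variables with non-vanishing gradient", **J. Math. Anal. Appl.** 270, 369-382. arXiv:1109.4959.

FEDERER, H. (1969): **Geometric Measure Theory**, Springer. New York.

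GOFFMAN, C., T. NISHIURA and D. WATERMAN (1997): **Homeomorphisms in Analysis**, American Mathematical Society. Providence.

HALKIN, H. (1974): "Implicit functions and optimization problems without continuous differentiability of the data", **SIAM J. Control** 12, 229-236.

HESTENES, M.R. (1981): **Optimization Theory. The Finite Dimensional Case**, Krieger. New York.

HIRSCH, M.W. (1976): **Differential Topology**, Springer. New York.

HURWICZ, L. and M.K. RICHTER (2003): "Implicit functions and diffeomorphisms without $C^1$", **Adv. Math. Econ.** 5, 65-96.

KUHN, H.W. and A.W. TUCKER (1951): "Nonlinear programming", **Proc. Second Berkeley Symposium on Mathematical Statistics and Probability**, 481-492.

NADLER, S.B. (1992): **Continuum Theory. An Introduction**, Marcel Dekker. New York.

NOVO, V. and B. JIMÉNEZ (2004): "Lagrange multipliers in multiobjective optimization under mixed assumptions of Fréchet and directional differentiability", **Investigación Operacional** 25, 34-47.

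RADULESCU, S. and M. RADULESCU (1989): "Local inversion theorems without assuming continuous differentiability", **J. Math. Anal. Appl.** 138, 581-590.

WARD, A.J. (1937): "On Jordan curves possessing a tangent everywhere", **Fund. Math.** 28, 280-288.
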